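# The price of Fourier sampling for piecewise smooth images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a periodic, piecewise smooth image can be recovered from $m$ of its Fourier coefficients, when the sampling pattern and the decoder may both be chosen freely. Consider planar images which are locally the sum of a $C^2$ background and $K$ layers with $C^2$ contrasts and $C^2$ edges, where the edges may touch. For deterministic, nonadaptive sampling, the optimal worst-case $L^2$ error has exact order $m^{-K/(2K-1)}$. With $m$ arbitrary linear measurements it has order $m^{-1}$ for every $K$. Thus, from two edges onwards, Fourier sampling loses a power of $m$, whatever the decoder.

We obtain the exact order for Fourier sampling for all Hölder exponents $1<\alpha\le2$ in dimensions $2\le d\le4$. We also show that, even with random and adaptive sampling, the exponent of nonlinear wavelet approximation is the best that can be attained for all $K$. The upper bounds concern information only: no efficient decoder is claimed.

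## 1 Introduction

In many imaging problems the measurements cannot be designed. A magnetic resonance scanner returns Fourier samples of a function, and the user decides only which ones to take. Adcock and Hansen [2] built their theory of infinite-dimensional compressed sensing around this constraint. They showed that one can subsample a fixed, countable family of measurements, at a rate governed by the coherence between that family and the sparsity basis. For Fourier samples and wavelets the coherence is large, and multilevel sampling was developed to get around it [3, 13].

These results give sufficient conditions for particular methods, and leave a basic question open. Is anything really lost because the measurements are fixed? A better sampling pattern, a better dictionary or a learned decoder might make Fourier samples as informative as any other linear data. The bounds known for univariate piecewise smooth functions [1] and for a wide range of Besov classes [19] show that the loss there is at most logarithmic.

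The purpose of this paper is to show that for images with edges the loss is a power of the number of samples, and to find that power. The following is a special case of our results. Precise definitions are given in §3.

**Theorem 1.1.** *Consider the functions on $\mathbb T^2$ which are locally of the form*
$$f=u+v_1\mathbf 1_{D_1}+\dots+v_K\mathbf 1_{D_K},$$
*with uniform $C^2$ bounds on $u$, the $v_l$ and the boundaries $\partial D_l$. For deterministic, nonadaptive measurements, the smallest worst-case $L^2$ error achievable by any decoder has order*
$$m^{-K/(2K-1)}\quad\text{with $m$ Fourier coefficients},\qquad m^{-1}\quad\text{with $m$ arbitrary linear measurements}.$$

### 1.1 An example

The Shepp–Logan phantom is a sum of multiples of indicator functions. Its outer shell is bounded by two edges that run close to each other. Thin structures of this kind, such as membranes and vessel walls, are common in medical images, and they are what the case $K\ge2$ allows.

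For such images wavelets give $m$-term approximations with error of order $m^{-1/2}$. Curvelets improve this to $m^{-1}$, up to logarithmic factors [7], which is optimal [10]. The exponents in Theorem 1.1 are
$$1,\ \tfrac23,\ \tfrac35,\ \tfrac47,\ \dots\ \longrightarrow\ \tfrac12 .$$
With Fourier data, the full benefit of a directional representation is therefore available for one edge. Part of it is lost with two edges, and the gain in the exponent disappears as $K$ grows.

### 1.2 Relation to other work and contributions of the paper

Kutyniok and Lim [14] used shearlets to recover cartoon-like functions from Fourier samples at a rate arbitrarily close to $m^{-1}$. Their theorem concerns a single curve and imposes an extra condition on how its direction changes. Alberti, Felisi and Güleken [4] compare sample complexity estimates for wavelets and shearlets. Adcock, Brugiapaglia and King-Roskamp [1] ask how close to optimal Fourier sampling is, and answer this up to logarithms in one dimension.

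Siegel [19] studies the same minimax quantity as we do, for Besov balls. In the range that he treats, it agrees with the Gelfand widths up to logarithms, and he proves that a logarithmic gap can occur. Ongie and Jacob [16] obtain exact recovery for a parametric class of edges. Compressed sensing from lines in frequency space is analysed in [17].

We prove matching bounds over all sampling patterns and decoders, and deduce a polynomial gap between Fourier samples and general linear measurements. To our knowledge no such gap was known for piecewise smooth images. The case $K=1$ is included for completeness, but the main interest is in $K\ge2$.

Several ingredients are borrowed. The exponent $2K-1$, and the finite differences that produce it, are familiar from one-dimensional super-resolution [6, 8, 9] and from moment problems for mixtures [21]. Sampling at multiples of one large frequency is the decimation idea of [5]. Cancelling singularities with the zeros of a trigonometric polynomial is the annihilating filter method, as in [16]. What is new is the mechanism which forces a super-resolution problem on *every* sampling pattern when $d\ge2$, and the construction of a pattern which meets the resulting bound.

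## 2 Why should close edges matter?

We begin with an informal calculation for $d=2$ and $C^2$ smoothness. It is made precise in §5.

Take a straight strip of width $\delta$ and height $2$, and a concentric strip of width $2\delta$ and height $1$. Cut both off smoothly. Their difference $h$ has $L^2$ norm of order $\delta^{1/2}$. Across the strip, $h$ has two vanishing moments. Hence $\hat h(\xi)$ has size at most $\delta^3|\xi|^2$, and it is concentrated within a bounded distance of the line normal to the strip.

In one dimension, a few samples at frequency $1/\delta$ would detect $h$. In two dimensions, the sampler must also find the line. Given any $m$ frequencies, there is a direction whose line avoids all those of modulus much larger than $m$.

The remaining samples can be imitated by a change in the smooth background. This change has $C^2$ norm of order $\delta^3m^4$, so it is admissible when $\delta\approx m^{-4/3}$. We obtain two images with identical samples, at distance $m^{-2/3}$ from each other.

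## 3 Notation and definitions

### 3.1 Notation

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$ and $\langle z\rangle=1+|z|$. A function on $\mathbb R^d$ with small support is identified with its periodization. For a kernel $\Phi$ on $\mathbb R^k$ we set $\Phi_\sigma=\sigma^k\Phi(\sigma\,\cdot)$.

The $C^\alpha$ norm is the maximum of the sup norms of the derivatives of order less than $\alpha$ and the Hölder seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of the derivatives of order $\lceil\alpha\rceil-1$. In particular, $C^2$ means that the gradient is Lipschitz.

### 3.2 The model

Fix $r_0\in(0,1/4]$ and $B\ge2$.

**Definition 3.1.** *Let $\alpha>1$ and $K\in\mathbb N$. A function $f:\mathbb T^d\to\mathbb C$ belongs to $\mathcal E^\alpha_K$ if, on every ball of radius $r_0$, it can be written almost everywhere as*
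$$f=u+\sum_{l=1}^Kv_l\,\mathbf 1_{\{\phi_l>0\}},$$
*where $\|u\|_{C^\alpha},\|v_l\|_{C^\alpha}\le1$, and the $\phi_l$ are real-valued with $\|\nabla\phi_l\|_{C^{\alpha-1}}\le B$ and $|\nabla\phi_l|\ge1$.*

Thus $K$ bounds the number of edges locally. The edges may cross or touch, and the contrasts $v_l$ may vanish. Constants in $\lesssim$ and $\asymp$ may depend on $d,\alpha,K,r_0,B$.

### 3.3 Key definition: the optimal errors

**Definition 3.2.** *The optimal error for $m$ Fourier samples is*
$$e^{\mathrm F}_m=\inf_{\Omega\subset\mathbb Z^d,\ |\Omega|\le m}\ \inf_{\Delta}\ \sup_{f\in\mathcal E^\alpha_K}\big\|f-\Delta(\hat f|_\Omega)\big\|_{L^2},$$
*where $\Delta$ ranges over all maps into $L^2(\mathbb T^d)$. The quantity $e_m^{\mathrm{lin}}$ is defined in the same way, with $m$ arbitrary bounded linear functionals on $L^2(\mathbb T^d)$ in place of the Fourier coefficients.*

If two images have the same data, every decoder errs on one of them by at least half their distance. Conversely, a decoder which returns any image consistent with the data errs by at most the largest such distance.

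The relevant exponents are
$$\beta=\frac{\alpha}{2(d-1)},\qquad \gamma=\frac1{2(d-1)}\Big(1+\frac{\alpha-1}{2K-1}\Big).$$
Note that $\gamma=\beta$ for $K=1$, and $\gamma<\beta$ for $K\ge2$.

## 4 Main results

### 4.1 Deterministic sampling

**Theorem 4.1.**

*(i) If $1<\alpha\le2$, then $e_m^{\mathrm F}\lesssim m^{-\gamma}$.*

*(ii) If $\alpha>1$, and either $K=1$ or $d<\alpha+2K-1$, then $e_m^{\mathrm F}\gtrsim m^{-\gamma}$.*

*In particular, $e^{\mathrm F}_m\asymp m^{-\gamma}$ for all $K$ when $1<\alpha\le2$ and $2\le d\le4$.*

The pattern in (i) has three parts: a full block of low frequencies, multilevel samples at intermediate frequencies, and a bounded number of lattice hyperplanes (lines, if $d=2$). All its frequencies have modulus $O(m^{1/(d-1)})$.

The next result supplies the benchmark.

**Theorem 4.2.** *For all $\alpha>1$ and $K\in\mathbb N$ we have $e_m^{\mathrm{lin}}\gtrsim m^{-\beta}$. If $\alpha>d-1$, then $e_m^{\mathrm{lin}}\lesssim m^{-\beta}$. If $\alpha=d-1$, then $e_m^{\mathrm{lin}}\lesssim m^{-\beta}\log(m+1)$.*

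Theorem 1.1 is the case $d=\alpha=2$ of these two theorems. For $d=3$ and $\alpha=K=2$, Fourier samples give $m^{-1/3}$, while general measurements give $m^{-1/2}$ up to a logarithm.

The worst images in Theorem 4.1(ii) depend on $m$. Nevertheless, the loss also occurs for a single image.

**Theorem 4.3.** *Let $\alpha>1$, $K\ge2$ and $d<\alpha+2K-1$. Let $\Omega_m\subset\mathbb Z^d$ satisfy $|\Omega_m|\le m$, let $\Delta_m$ be Borel decoders, and let $a_m\to0$. Then there is an $f\in\mathcal E_K^\alpha$ such that*
$$\|f-\Delta_m(\hat f|_{\Omega_m})\|_{L^2}\ge a_mm^{-\gamma}\quad\text{for infinitely many }m.$$

### 4.2 Random and adaptive sampling

The guarantees of [2] hold for each fixed signal, with high probability over the samples. We therefore also consider randomized methods, assumed measurable. A method is *adaptive* if each frequency may depend on the samples already taken.

**Theorem 4.4.** *Let $\alpha>1$ and $K\ge2$. The output $\tilde f$ of any randomized method that uses at most $m$ Fourier coefficients satisfies*
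$$\sup_{f\in\mathcal E_K^\alpha}\mathbb E\|f-\tilde f\|_{L^2}\gtrsim m^{-\frac{1}{2(d-1)}\left(1+\frac\alpha n\right)},$$
*where $n=2K-1$ for nonadaptive methods and $n=K-1$ for adaptive methods.*

For $d=\alpha=K=2$, the nonadaptive bound is $m^{-5/6}$, so randomization does not close the gap. Letting $K\to\infty$, and using Theorem 4.1(i) with $\min\{\alpha,2\}$ in place of $\alpha$, we obtain the following.

**Corollary 4.5.** *Let $\alpha>1$ and $d\ge2$. The largest $r$ such that Fourier sampling achieves worst-case error $O(m^{-r})$ on $\mathcal E^\alpha_K$ for every $K$ is the wavelet exponent $r=\frac1{2(d-1)}$. This holds whether or not randomization and adaptivity are allowed.*

**Remark 4.1** We do not claim that Theorem 4.4 is sharp for fixed $K$, or that Theorem 4.1(ii) is sharp for $\alpha>2$. The decoder in Theorem 4.1(i) selects any image consistent with the data, and we do not know how to do this efficiently. The lower bounds apply to every larger class of images, for example one that allows occlusions.

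## 5 Proofs of the lower bounds

Let $n\ge1$. Let $H$ be a compactly supported step function with integer breakpoints, which vanishes on $(-\infty,0)$, is nonzero on $(0,1)$, and satisfies $|\hat H(s)|\lesssim|s|^{n-1}$. Our standard choice is
$$H=\sum_{l=0}^n(-1)^l\binom nl\mathbf 1_{(l,\infty)},\qquad \hat H(s)=\frac{(1-e^{-2\pi is})^n}{2\pi is}.\tag{5.1}$$
Let $\chi$ be smooth, supported in the open ball $B(0,1/4)$, and equal to a nonzero constant near a point $x_0$. For a unit vector $\nu$ and small $\delta>0$, put
$$h(x)=\chi(x)\,H\big(\nu\cdot(x-x_0)/\delta\big),\qquad d_\nu(\xi)=1+\operatorname{dist}(\xi,\mathbb R\nu).$$

We record three facts. First,
$$|\hat h(\xi)|\le\int\delta|\hat H(\delta s)|\,|\hat\chi(\xi-s\nu)|\,ds,$$
and $|s|\le|\xi|+|\xi-s\nu|$. The rapid decay of $\hat\chi$ therefore gives, for every $A$,
$$|\hat h(\xi)|\le C_A\,\delta^n\langle\xi\rangle^{n-1}d_\nu(\xi)^{-A}.\tag{5.2}$$

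Second, suppose that $\|u\|_{C^\alpha}\le1$. Let $x$ be near $x_0$ with $0<\nu\cdot(x-x_0)<\delta$. Then $h(x)-h(x-\delta\nu)$ is a nonzero constant, while $u(x)-u(x-\delta\nu)=O(\delta)$. Hence
$$\|h-u\|_{L^2}\gtrsim\delta^{1/2}.\tag{5.3}$$

Third, if $\nu$ is uniformly distributed on a fixed spherical cap, then
$$\mathbb P\big(d_\nu(\xi)<t\big)\lesssim\big(t/\langle\xi\rangle\big)^{d-1},\qquad t>0.\tag{5.4}$$
Indeed, the event is empty for $t\le1$. For $t>1$ and $\xi\neq0$ it confines $\nu$ to within an angle $O(t/|\xi|)$ of $\pm\xi$.

**Proposition 5.1.** *Suppose that $d<\alpha+n$. Fix $H$, $\chi$, a cap and $\tau\in(0,1]$. There is a $c>0$ with the following property. Let $\Omega\subset\mathbb Z^d$ with $|\Omega|\le m$, and set $R=m^{1/(d-1)}$ and $\delta=cR^{-(\alpha+n-1)/n}$. Then, for some $\nu$ in the cap, the function*
$$u=\sum_{\xi\in\Omega}\hat h(\xi)e^{2\pi i\xi\cdot x}$$
*satisfies $\|u\|_{C^\alpha}\le\tau$.*

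*Proof.* Let $p=\alpha+n-1$, so that $p>d-1$. Put $Y_\xi=\langle\xi\rangle/(R\,d_\nu(\xi))$. By (5.2) with $A=p$,
$$\|u\|_{C^\alpha}\lesssim\sum_{\xi\in\Omega}\langle\xi\rangle^\alpha|\hat h(\xi)|\lesssim\delta^nR^p\sum_{\xi\in\Omega}Y_\xi^p .$$
By (5.4), $\mathbb P(Y_\xi>t)\lesssim t^{1-d}/m$. Hence there is a constant $T$ such that $\max_\Omega Y_\xi\le T$ with probability at least $3/4$. Since $p>d-1$, the same tail bound gives
$$\mathbb E\sum_{\xi\in\Omega}\min\{Y_\xi,T\}^p\lesssim1 .$$
By Markov's inequality, some $\nu$ satisfies $\sum_\Omega Y_\xi^p\lesssim1$. As $\delta^nR^p=c^n$, it remains to take $c$ small. $\square$

*Proof of Theorem 4.1(ii).* The case $K=1$ follows from Theorem 4.2, which is proved in the Appendix. Otherwise take $n=2K-1$, $H$ as in (5.1), and $\|\chi\|_{C^\alpha}\le2^{-n}$. With $\nu$, $\delta$ and $u$ from Proposition 5.1, define
$$f^{s}=s\,u+\chi\sum_{l=0}^{K-1}\binom n{2l+s}\mathbf 1_{\{\nu\cdot(x-x_0)>(2l+s)\delta\}},\qquad s=0,1.\tag{5.5}$$
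A ball of radius $r_0$ meets at most one integer translate of $\operatorname{supp}\chi$. Hence both functions lie in $\mathcal E_K^\alpha$. Their difference is $h-u$, whose Fourier coefficients vanish on $\Omega$. By (5.3), their distance is at least a constant times $\delta^{1/2}\asymp m^{-\gamma}$. $\square$

**Remark 5.1** For $d=\alpha=2$ and $n=3$ we may instead take $H=2\cdot\mathbf 1_{(1,3)}-\mathbf 1_{(0,4)}$, as in §2. Each of the two images then has the form $u+v\mathbf 1_D$, where $D$ is a dumbbell whose neck is the strip. The curvature of $\partial D$ is bounded by an absolute constant. So the lower bound $m^{-2/3}$ already holds for periodic cartoons with one simply connected region, if only a sufficiently large bound on the curvature is imposed.

*Proof of Theorem 4.3.* Choose disjoint balls in $B(0,1/4)$, with centres $x_k$ on the hyperplane $\{x_d=0\}$, $k\ge1$. In the $k$th ball choose smooth cutoffs $\chi_k$ and $\tilde\chi_k$. We require that $\chi_k$ is a nonzero constant near $x_k$, that $\|\chi_k\|_{C^\alpha}\le2^{-k-n}$ with $n=2K-1$, and that $\tilde\chi_k=1$ on $\operatorname{supp}\chi_k$.

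Apply Proposition 5.1 with $\chi_k$, $\tau=2^{-k}$, a small cap around $e_d$, and $\Omega_{m_k}$. This gives $\nu_k$, $\delta_k$ and a pair $f_k^0,f_k^1$ as in (5.5). The pair has equal samples on $\Omega_{m_k}$ and is at distance at least $c_km_k^{-\gamma}$, where $c_k>0$ does not depend on $m_k$. Take $m_k$ increasing, and so large that $c_k\ge2a_{m_k}$.

For $s\in\{0,1\}^{\mathbb N}$ let $f_s=\sum_kf_k^{s_k}$. For $0\le l<K$, the $l$th edges of all the summands lie on the zero set of
$$\phi_l=\frac32\Big(x_d+\sum_k\tilde\chi_k\big[(\nu_k-e_d)\cdot(x-x_k)-(2l+s_k)\delta_k\big]\Big).$$
If the caps are small enough and the $m_k$ large enough, $\phi_l$ satisfies the bounds of Definition 3.1. The contrasts and the background have norm at most $\sum_k2^{-k}=1$. Thus $f_s\in\mathcal E_K^\alpha$.

Let the $s_k$ be independent fair bits. Flipping $s_k$ leaves the samples on $\Omega_{m_k}$ unchanged, and moves $f_s$ by at least $2a_{m_k}m_k^{-\gamma}$. So the asserted inequality holds at $m=m_k$ with probability at least $1/2$. By Fatou's lemma it holds infinitely often with probability at least $1/2$. $\square$

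*Proof of Theorem 4.4.* Let $R=C_0m^{1/(d-1)}$, let $\nu$ be uniform on the sphere, and put
$$N_\nu=\{\xi\in\mathbb Z^d:\langle\xi\rangle>R\,d_\nu(\xi)\},\qquad u_\nu=\sum_{\xi\notin N_\nu}\hat h(\xi)e^{2\pi i\xi\cdot x}.$$
By (5.4), if $C_0$ is large, any fixed set of $m$ frequencies misses $N_\nu$ with probability at least $1/2$.

There are $O(R2^{jd})$ points $\xi\notin N_\nu$ with $2^j\le d_\nu(\xi)<2^{j+1}$, and they satisfy $\langle\xi\rangle\le R2^{j+1}$. Hence (5.2), with $A$ large, gives $\|u_\nu\|_{C^\alpha}\lesssim\delta^nR^{\alpha+n}$. Choose $\delta=cR^{-1-\alpha/n}$ so that this norm is at most $1$.

For a nonadaptive method, take $n=2K-1$ and the pair (5.5) with $u=u_\nu$. For each value of the random seed, the two images give the same data with probability at least $1/2$ over $\nu$.

For an adaptive method, take $n=K-1$ and the pair $0$, $h-u_\nu$. Both lie in $\mathcal E^\alpha_K$ if $\|\chi\|_{C^\alpha}\le 2^{-n}$. Fix the seed, and let $\Omega$ be the set of frequencies queried on the input $0$. If $\Omega$ misses $N_\nu$, the method behaves identically on the two inputs.

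In both cases (5.3) shows that the sum of the two errors, averaged over $\nu$ and the seed, is at least a constant times $\delta^{1/2}$. $\square$

## 6 Proof of the upper bound

Throughout this section $1<\alpha\le2$ and $n=2K-1$. If $f,f'\in\mathcal E^\alpha_K$, then $(f-f')/2\in\mathcal E^\alpha_{2K}$. Theorem 4.1(i) therefore follows from the next result, with $R\asymp m^{1/(d-1)}$.

**Proposition 6.1.** *For every sufficiently large integer $R$ there is a set $\Omega\subset\mathbb Z^d$ of $O(R^{d-1})$ frequencies, all of modulus $O(R)$, such that*
$$\|h\|_{L^2}^2\lesssim R^{-1-(\alpha-1)/n}$$
*for all $h\in\mathcal E^\alpha_{2K}$ with $\hat h|_\Omega=0$.*

### 6.1 The idea

We cut $h$ into small pieces and restrict each piece to lines that cross all its edges. On such a line, the jumps of $h$ form a measure with $2K$ atoms. Multilevel sampling controls the Fourier transform of this measure up to frequency $R$, with a small power of $R$ lost.

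That loss is harmless unless all $2K$ atoms lie within $O(1/R)$ of each other. In this remaining case, a bounded number of hyperplanes of samples gives an estimate with no loss.

### 6.2 Localization

Let $\phi$ be as in Definition 3.1 on a ball centred at $x_0$, and let $\ell$ be its affine Taylor polynomial at $x_0$. Let $\theta$ be a smooth cutoff which equals $1$ on the unit ball and vanishes outside its double. For small $r$, we may replace $\phi$ on $B(x_0,r)$ by
$$\ell+\theta\big((x-x_0)/r\big)(\phi-\ell).$$
This function is defined on all of $\mathbb R^d$. Its gradient is bounded in $C^{\alpha-1}$ and lies within $O(r^{\alpha-1})$ of $\nabla\phi(x_0)$. We call it the *flattened* version of $\phi$.

Let
$$\mathcal W=\{(k^{d-1},\dots,k,1):k=0,\dots,2K(d-1)\}.$$
A nonzero vector is orthogonal to at most $d-1$ members of $\mathcal W$. By compactness there is a $c_0>0$ such that, for any $2K$ unit vectors $\nu_l$, some $\omega\in\mathcal W$ satisfies $|\omega\cdot\nu_l|\ge c_0$ for all $l$.

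Each $\omega$ defines coordinates $x=(y,0)+t\omega$ with $(y,t)\in\mathbb T^{d-1}\times\mathbb T$. This change of variables is unimodular, it distorts lengths by a bounded factor, and the frequency dual to $t$ is $\xi\cdot\omega$.

Fix a small $r_1$ and a smooth partition of unity $\{\chi\}$, with each $\chi$ supported in a ball $B(x_0,r_1)$. Flatten the $2K$ functions $\phi_l$ of $h$ on $B(x_0,3r_1)$, and choose $\omega\in\mathcal W$ for their normals at $x_0$. If $r_1$ is small, each zero set is a graph $t=g_l(y)$ with $\|\nabla g_l\|_{C^{\alpha-1}}\lesssim1$ and $|\nabla g_l|\le L$, where $L$ is a constant. After changing signs and absorbing smooth terms, $p=\chi h$ has the form
$$p(y,t)=a_0(y,t)+\sum_{l=1}^{2K}a_l(y,t)\,\mathbf 1_{\{t>g_l(y)\}},\tag{6.1}$$
where the $a_l$ are supported in $B(x_0,3r_1)$ and bounded in $C^\alpha$. Define
$$F[p](y,\lambda)=\int p(y,t)e^{-2\pi i\lambda t}dt,\qquad\mu_y=\sum_{l=1}^{2K}a_l(y,g_l(y))\,\delta_{g_l(y)} .$$
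Fix a Schwartz function $V$ on $\mathbb R^{d-1}$ with $\hat V(\eta)=1$ for $|\eta|\le L+1$ and $\hat V(\eta)=0$ for $|\eta|\ge L+2$. Convolution with $V_\sigma$ acts in the variable $y$.

We need three lemmas, which are proved in the Appendix.

**Lemma 6.2.** *Let $p$ have the form (6.1).*

*(a) For $|\lambda|\ge1$, we have $|2\pi i\lambda F[p](y,\lambda)-\hat\mu_y(\lambda)|\lesssim|\lambda|^{1-\alpha}$.*

*(b) For $\sigma\ge1$ and $|\lambda|\le\sigma$, we have $|F[p]-V_\sigma*F[p]|(y,\lambda)\lesssim\sigma^{-\alpha}\langle y\rangle^{-d}$.*

**Lemma 6.3.** *Let $w=a\mathbf 1_{\{\phi>0\}}$, where $a$ is bounded in $C^\alpha$ and supported in a small ball, and $\phi$ is flattened. Let $\Psi$ be a fixed Schwartz function such that $\hat\Psi$ has compact support which misses the line $\mathbb R\nabla\phi(x)$ for every $x$. Then $\|\Psi_\sigma*w\|_{L^1}\lesssim\sigma^{-\alpha}$.*

We call $2K$ real numbers *tight* if they lie in an interval of length $1/(8R)$.

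**Lemma 6.4.** *Let $\mu=\sum_{l=1}^{2K}c_l\delta_{t_l}$ with $|c_l|\lesssim1$. Let $1\le\rho\le R$ and $D=\sup_{|\lambda|\le R}|\hat\mu(\lambda)|$.*

*(a) We have $D^2\lesssim(R/\rho)^{2n}\rho^{-1}\int_{\rho/2}^\rho|\hat\mu|^2$.*

*(b) We have*
$$\int_{|\lambda|>\rho}\frac{|\hat\mu(\lambda)|^2}{\lambda^2}\,d\lambda\lesssim\frac{D^2}\rho+\frac{D^{1/n}}R .$$
*If the $t_l$ are not tight, the last term can be replaced by $D^{1/(n-1)}/R$, or omitted when $n=1$.*

*(c) If the $t_l$ are tight, then $D\lesssim\max_{1\le k\le2K}|\hat\mu(kR)|$.*

### 6.3 The sampling set

We use the following consequence of the theorem of Rudelson and Vershynin [18].

**Theorem 6.5.** *Let $\mathcal F$ be the unitary discrete Fourier transform on a grid of $Q$ points. If $Cs\log^4Q\le k\le Q$, where $C$ is an absolute constant, then there is a set $\Gamma$ of at most $2k$ frequencies such that*
$$\|(\mathcal Fz)|_\Gamma\|_2^2\ge\frac k{2Q}\|z\|_2^2\quad\text{for all $s$-sparse }z.$$

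In particular, suppose that $(\mathcal Fz)|_\Gamma=0$ and $|T|\le s$. The restrictions $z_T$ and $-z_{T^c}$ then have the same samples on $\Gamma$, so
$$\|z\|_2^2\lesssim(Q/k)\,\|z_{T^c}\|_2^2.\tag{6.2}$$

Fix a small $\epsilon>0$. Below, the constant $C$ in an exponent $C\epsilon$ does not depend on $\epsilon$. Let $N_0$ be the least power of two with $N_0^d\ge R^{d-1}$. Let $N_1$ be the greatest power of two with $N_1\le R^{1-\epsilon}$. The set $\Omega$ is the union of the following three parts.

1. All $\xi$ with $|\xi|_\infty\le N_0$.
2. For each power of two $N\in(N_0,N_1]$, the set $\Gamma_N\subset(-2N,2N]^d$ given by Theorem 6.5 with
$$Q=(4N)^d,\qquad k=k_N=R^{d-1}(N_0/N)^{\epsilon/4},\qquad s=R^{d-1-\epsilon/2}.$$
3. All $\xi$ with $|\xi|_\infty\le C_1R$ such that $|\xi\cdot\omega-kR|\le C_2$ for some $\omega\in\mathcal W$ and some $k\in\{1,\dots,2K\}$.

The constants $C_1$ and $C_2$ are fixed in Step III below, and do not depend on $h$ or $R$. Theorem 6.5 applies for large $R$ because $k_N\ge R^{d-1-\epsilon/4}$. The $k_N$ decrease geometrically, so $|\Omega|\lesssim R^{d-1}$.

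### 6.4 The proof

*Proof of Proposition 6.1.*

**Step I (Frequencies up to $N_1$):** We claim that, for any fixed $c>0$,
$$\sum_{|\xi|_\infty\le N_1}|\hat h(\xi)|^2\lesssim R^{-\alpha},\qquad\sum_{cN_1\le|\xi|_\infty\le N_1}|\hat h(\xi)|^2\lesssim R^{1-2\alpha+C\epsilon}.\tag{6.3}$$

Let $\hat\Phi$ be smooth, equal to $1$ on $\{1/2\le|\xi|_\infty\le1\}$, and supported in $\{1/4<|\xi|_\infty<2\}$. For a power of two $N\in(N_0,N_1]$, let $z$ be the restriction of $\Phi_N*h$ to the grid of spacing $1/(4N)$. There is no aliasing. Hence $\mathcal Fz$ vanishes on $\Gamma_N$, and $\|\Phi_N*h\|_{L^2}^2=Q^{-1}\|z\|_2^2$.

Write $h$ as the sum of its pieces (6.1). Let $T$ be the set of grid points which, for some piece and some $l\ge1$, lie within distance $R^{\epsilon/4}/N$ of both $\operatorname{supp}a_l$ and the graph of $g_l$. Then
$$|T|\lesssim N^{d-1}R^{\epsilon/4}\le R^{d-1-3\epsilon/4},$$
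so $|T|\le s$ for large $R$.

Around a grid point outside $T$, each term of each piece agrees with $a_l$ or with $0$ on a ball of radius $R^{\epsilon/4}/N$. All moments of $\Phi$ vanish, and $\Phi$ decays rapidly. Therefore $|z|\lesssim N^{-\alpha}$ outside $T$. By (6.2),
$$\sum_{N/2<|\xi|_\infty\le N}|\hat h(\xi)|^2\lesssim N^{d-2\alpha}R^{1-d}(N/N_0)^{\epsilon/4}.\tag{6.4}$$

For $N\asymp N_1$ the right-hand side is $O(R^{1-2\alpha+C\epsilon})$. This proves the second claim.

The right-hand sides of (6.4) form a geometric sequence in $\log_2N$. If it is strictly decreasing, its sum is $O(N_0^{-2\alpha})$. This is $O(R^{-\alpha})$ because $d\ge2$. Otherwise its sum is $O(R^{1-2\alpha+C\epsilon}\log R)$. This is $O(R^{-\alpha})$ for small $\epsilon$ because $\alpha>1$. Since $\hat h$ vanishes for $|\xi|_\infty\le N_0$, the first claim follows.

**Step II (An estimate on all lines):** Fix a piece $p=\chi h$ and its coordinates $(y,t)$. Let $\rho=c'N_1$, where $c'$ is a small constant, and put
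$$D(y)=\sup_{|\lambda|\le R}|\hat\mu_y(\lambda)| .$$
Both $F[p](y,\cdot)$ and $\mu_y$ vanish for $y$ outside a bounded set. We claim that
$$\int\!\!\int_{|\lambda|\le\rho}|F[p]|^2\,d\lambda\,dy\lesssim R^{-\alpha},\qquad\int D(y)^2\,dy\lesssim R^{2-2\alpha+C\epsilon}.\tag{6.5}$$

Consider the region $\{|\eta|\le(L+2)\rho,\ |\lambda|\le\rho\}$ in frequency space. If $c'$ is small, its $(\rho/4)$-neighbourhood lies in $\{|\xi|_\infty\le N_1\}$. The $(\rho/4)$-neighbourhood of its part with $\lambda\ge\rho/2$ also lies in $\{|\xi|_\infty\ge cN_1\}$, for some $c>0$.

Multiplication by $\chi$ is bounded on $L^2$. Frequencies of $h$ outside these neighbourhoods contribute $O(R^{-A})$ to $\hat p$ in the corresponding regions, for every $A$, since $\hat\chi$ decays rapidly. So the two bounds (6.3) hold for the integrals of $|\hat p|^2$ over the two regions.

By Plancherel's theorem in $y$ and Lemma 6.2(b) with $\sigma=\rho$, we obtain
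$$\int\!\!\int_{|\lambda|\le\rho}|F[p]|^2\lesssim R^{-\alpha}+\rho^{1-2\alpha},\qquad\int\!\!\int_{\rho/2}^\rho|F[p]|^2\lesssim R^{1-2\alpha+C\epsilon}.$$
For small $\epsilon$ we have $\rho^{1-2\alpha}\lesssim R^{-\alpha}$, which gives the first part of (6.5). The second bound and Lemma 6.2(a) yield
$$\int\rho^{-1}\int_{\rho/2}^\rho|\hat\mu_y(\lambda)|^2\,d\lambda\,dy\lesssim R^{2-2\alpha+C\epsilon}.$$
Lemma 6.4(a) now gives the second part.

**Step III (A sharp estimate on tight lines):** Let $Y$ be the set of $y$ for which $g_1(y),\dots,g_{2K}(y)$ are tight. We claim that
$$\int_YD(y)\,dy\lesssim R^{1-\alpha}.\tag{6.6}$$

Let $\tilde\chi$ be a smooth cutoff which equals $1$ on $B(x_0,2r_1)$ and is supported in $B(x_0,3r_1)$. Put $\sigma=2KR$. Define $\Psi$ by $\hat\Psi(\eta,\lambda)=\hat V(\eta)b_0(\lambda)$, where $b_0$ is smooth, equals $1$ on $[\frac1{4K},2]$, and is supported in $[\frac1{8K},3]$. On the support of $\hat\Psi$ we have $|\lambda|\ge c_1|(\eta,\lambda)|$ for a constant $c_1>0$.

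*The distant edges.* Use a partition of unity on balls of a small radius $r_2\le r_1/8$, and flatten on each ball. This writes $(1-\tilde\chi)h$ as a function bounded in $C^\alpha$ plus at most $J$ terms
$$w_j=a_j\mathbf 1_{\{\phi_j>0\}} .$$
Here $J$ is a constant, and $a_j$ is supported in a ball $B_j$ of radius $r_2$. The doubled ball $2B_j$ is at distance at least $r_1/2$ from $\operatorname{supp}\chi$. If $r_2$ is small, each term is of one of two types:

- *steep*, meaning that $|\partial_t\phi_j|<c_1|\nabla\phi_j|$ everywhere;
- *transversal*, meaning that $|\partial_t\phi_j|\ge\frac14c_1|\nabla\phi_j|$ everywhere. Its edge is then a Lipschitz graph $t=\tau_j(y)$.

Set $C_2=J$. Take $C_1$ so large that, for every $\omega\in\mathcal W$, part 3 of $\Omega$ contains all integer frequencies $(\eta,\lambda)$ with $|\eta|\le(L+2)\sigma$ and $|\lambda-kR|\le J$, $1\le k\le2K$.

*The filter.* Fix $y_0\in Y$ with $\mu_{y_0}\neq0$. Choose $t_0$ among the $g_l(y_0)$ so that $(y_0,t_0)\in\operatorname{supp}\chi$. Call a transversal term *active* if its edge meets the closed line $\{y=y_0\}$ at a point $(y_0,\tau_j^0)$ of $2B_j$. The distance from $\tau_j^0$ to $t_0$ in $\mathbb T$ is then bounded below. Hence
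$$q(t)=\prod_{j\text{ active}}\frac{\sin^2\pi(t-\tau_j^0)}{\sin^2\pi(t_0-\tau_j^0)}$$
is a trigonometric polynomial of degree at most $J$ with bounded coefficients, and $q(t_0)=1$. By the choice of $\Omega$,
$$V_\sigma*F[qh](y_0,kR)=0,\qquad k=1,\dots,2K.\tag{6.7}$$
We estimate the contribution of each part of $h$ to (6.7).

*The smooth part* contributes $O(R^{-\alpha})$.

*A transversal term* satisfies
$$|F[qw_j](y,kR)|\lesssim R^{-\alpha}+|y-y_0|^2.\tag{6.8}$$
This is trivial unless $|y-y_0|$ is less than a small constant, so assume that it is. If $j$ is not active, then $(y,\tau_j(y))\notin\operatorname{supp}a_j$. So $qw_j$ is bounded in $C^\alpha$ as a function of $t$, and (6.8) follows. If $j$ is active, moving the jump from $\tau_j(y)$ to $\tau_j^0$ changes the integral by $O(|y-y_0|^3)$. After this change the integrand is bounded in $C^\alpha$ as a function of $t$, because $q$ has a double zero at $\tau_j^0$. This again gives (6.8). Integrating (6.8) against $V_\sigma$ shows that the term contributes $O(R^{-\alpha})$.

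*The steep terms* contribute $O(b(y_0))$, where
$$b(y)=\sum_{j\text{ steep}}\ \sum_{k=1}^{2K}\ \sum_{|i|\le J}\big|V_\sigma*F[w_j](y,kR+i)\big| .$$
This function does not depend on $q$. For large $R$ we have $b_0((kR+i)/\sigma)=1$. Each summand therefore equals $|F[\Psi_\sigma*w_j](y,kR+i)|$. By Lemma 6.3,
$$\|b\|_{L^1(\mathbb T^{d-1})}\lesssim R^{-\alpha}.$$

*The remaining part* is $\tilde p=q\tilde\chi h$. It has the form (6.1), with the same $g_l$ as $p$. Let $\tilde\mu$ be its jump measure on the line $\{y=y_0\}$. By Lemma 6.2, it contributes
$$\frac{\widehat{\tilde\mu}(kR)}{2\pi ikR}+O(R^{-\alpha}).$$
The factor $\langle y\rangle^{-d}$ in that lemma makes the errors summable under periodization.

Inserting these estimates in (6.7) gives
$$|\widehat{\tilde\mu}(kR)|\lesssim R^{1-\alpha}+R\,b(y_0).$$
All the $g_l(y_0)$ lie within $1/R$ of $t_0$. Hence $\mu_{y_0}$ differs from $\chi(y_0,t_0)\tilde\mu$ by $O(1/R)$ in total variation. Since $\alpha\le2$, the same bound holds for $|\hat\mu_{y_0}(kR)|$. By Lemma 6.4(c), it also holds for $D(y_0)$. Integration over $y_0$ proves (6.6).

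**Step IV (Conclusion):** By Plancherel's theorem, (6.5) and Lemma 6.2(a),
$$\|p\|_{L^2}^2\lesssim R^{-\alpha}+\int\!\!\int_{|\lambda|>\rho}\frac{|\hat\mu_y(\lambda)|^2}{\lambda^2}\,d\lambda\,dy .$$
Lemma 6.4(b) bounds the double integral by a constant times
$$\frac1\rho\int D^2+\frac1R\int_YD^{1/n}+\frac1R\int_{Y^c}D^{1/(n-1)},$$
where the last term is absent if $n=1$. By Hölder's inequality, (6.5) and (6.6), these three terms are at most constant multiples of
$$R^{1-2\alpha+C\epsilon},\qquad R^{-1-(\alpha-1)/n},\qquad R^{-1-(\alpha-1)/(n-1)+C\epsilon}.$$
For small $\epsilon$ the middle term dominates the other two, and it is at least $R^{-\alpha}$. Summing over the finitely many pieces completes the proof. $\square$

## 7 Appendix

*Proof of Lemma 6.2.* (a) The distributional derivative of $p(y,\cdot)$ is $\mu_y$ plus a bounded, compactly supported function. This function is $(\alpha-1)$-Hölder apart from at most $2K$ jumps. Its $L^1$ modulus of continuity is $O(s^{\alpha-1})$ for $s\le1$, so its Fourier transform is $O(|\lambda|^{1-\alpha})$.

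(b) The $l$th edge term of $F[p]$ is $e^{-2\pi i\lambda g_l(y)}A_l(y)$, where
$$A_l(y)=\int_0^\infty a_l(y,g_l(y)+s)e^{-2\pi i\lambda s}ds.$$
The function $A_l$ is bounded in $C^\alpha$ uniformly in $\lambda$. An integration by parts gives $|\lambda A_l|\lesssim1$. Hence the value of this term at $y+z$ is
$$e^{-2\pi i\lambda(g_l(y)+\nabla g_l(y)\cdot z)}\big(A_l(y)+\nabla A_l(y)\cdot z\big)+O(|z|^\alpha).$$
The main part is an affine function of $z$ times a plane wave of frequency at most $L\sigma$. Convolution with $V_\sigma$ reproduces it exactly. The remainder contributes $O(\sigma^{-\alpha})$. The term $a_0$ is treated in the same way, with no plane wave. For large $|y|$ we have $F[p]=0$ near $y$, and the bound follows from the rapid decay of $V$. $\square$

*Proof of Lemma 6.3.* For $x,z\in\mathbb R^d$ define
$$w_x(z)=\big(a(x)-\nabla a(x)\cdot z\big)\,\mathbf 1_{\{\phi(x)-\nabla\phi(x)\cdot z>0\}} .$$
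As a distribution in $z$, its Fourier transform is supported on the line $\mathbb R\nabla\phi(x)$. Therefore $\int\Psi_\sigma(z)w_x(z)\,dz=0$.

Fix $z$. The indicators in $w(x-z)$ and $w_x(z)$ can differ only if $|\phi(x-z)|\lesssim|z|^\alpha$. The set of such $x$ with $x-z\in\operatorname{supp}a$ has measure $O(|z|^\alpha)$. Moreover, $a(x-z)-a(x)+\nabla a(x)\cdot z$ is $O(|z|^\alpha)$, and it vanishes for $x$ outside a set of bounded measure. Thus
$$\int|w(x-z)-w_x(z)|\,dx\lesssim|z|^\alpha .$$
Integrating against $|\Psi_\sigma(z)|$ proves the lemma. $\square$

*Proof of Lemma 6.4.* We use the Turán–Nazarov inequality [15]. If $P$ is a linear combination of at most $J$ exponentials $e^{it_l\lambda}$ with $t_l$ real, $I$ is an interval, and $E\subset I$ has positive measure, then
$$\sup_I|P|\le(C|I|/|E|)^{J-1}\sup_E|P|.\tag{7.1}$$

(a) On at least half of $[\rho/2,\rho]$, the function $|\hat\mu|^2$ is at most twice its mean over that interval. Apply (7.1) with this set as $E$ and with $I=[-R,R]$.

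(b) By (7.1),
$$|\hat\mu(\lambda)|\lesssim\min\{1,\ D\langle\lambda/R\rangle^{k}\}\tag{7.2}$$
with $k=n$. For any $k\ge1$, the bound (7.2) shows that the integral is $O(D^2/\rho+D^{1/k}/R)$. For $k=0$ it gives $O(D^2/\rho)$. It therefore suffices to prove (7.2) with $k=n-1$ when the $t_l$ are not tight.

Split the $t_l$ into clusters at every gap longer than $1/(16KR)$. There are at least two clusters. Each has at most $n$ points and diameter at most $1/(8R)$. Let $\mu'$ be the part of $\mu$ in one cluster, and let $t'$ be a point of that cluster. Then $\mu'=\theta(R(\cdot-t'))\mu$ for a function $\theta$ supported in $[-1,1]$, with each derivative bounded by a constant. For $|\lambda|\le R$, the case $k=n$ of (7.2) gives
$$|\widehat{\mu'}(\lambda)|\le\int|\hat\theta(s)|\,|\hat\mu(\lambda-Rs)|\,ds\lesssim D .$$
Now apply (7.1) to $\widehat{\mu'}$, which has at most $n$ terms, and sum over the clusters.

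(c) After a translation we may assume that $|t_l|\le1/(8R)$. The points $z_l=e^{-2\pi iRt_l}$ then satisfy $|z_l-1|<0.8$. For $|s|\le1$, the principal branch of $z^{s-1}$ is analytic and uniformly bounded on $|z-1|\le0.9$. By Cauchy's formula its divided differences at the $z_l$ are bounded. So its interpolating polynomial $\sum_{k=1}^{2K}b_kz^{k-1}$ at these points has bounded coefficients. Hence
$$\hat\mu(sR)=\sum_lc_lz_l^s=\sum_{k=1}^{2K}b_k\,\hat\mu(kR),$$
and the claim follows. $\square$

*Proof of Theorem 4.2.* Both arguments are of a standard kind, and we include them for completeness.

*Lower bound.* Write $x=(y,x_d)$. Let $\chi$ be as in §5, with $x_0=0$ and $\|\chi\|_{C^\alpha}\le1$. Choose $J=4m$ translates $\psi_i(y)$ of one smooth bump of width $\asymp J^{-1/(d-1)}$ and height $\asymp J^{-\alpha/(d-1)}$. Take their supports disjoint and close to $0$. If the implied constants are small, then for every $c\in[-1,1]^J$ the function
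$$f_c=\chi\,\mathbf 1_{\{x_d>\sum_ic_i\psi_i(y)\}}$$
lies in $\mathcal E_K^\alpha$, and
$$\|f_c-f_{-c}\|_{L^2}^2\gtrsim J^{-1-\alpha/(d-1)}\sum_i|c_i| .$$

Let $E\subset\mathbb R^J$ be a subspace of dimension $2m+1$ whose nonzero vectors have at most $2m$ zero entries. A Vandermonde matrix provides one. For $z$ in the unit sphere of $E$, let $c(z)$ be the vector $z/\tau$ with its entries truncated to $[-1,1]$. By compactness, for small $\tau$ at least $2m$ entries of every $c(z)$ equal $\pm1$.

The data of $f_{c(z)}-f_{-c(z)}$ form an odd continuous function of $z$ with values in $\mathbb R^{2m}$. By the Borsuk–Ulam theorem it vanishes somewhere. This gives $e_m^{\mathrm{lin}}\gtrsim m^{-\beta}$.

*Upper bound.* After localization, every $f\in\mathcal E_K^\alpha$ is a sum of a bounded number of terms. Each is either a $C^\alpha$ function or a $C^\alpha$ function times the indicator of one side of a $C^\alpha$ graph. The unit ball of $C^\alpha$ in $k$ variables has metric entropy $O(\varepsilon^{-k/\alpha})$ in the uniform norm [12]. Approximate the functions to accuracy $\varepsilon$ and the graphs to accuracy $\varepsilon^2$. This shows that $\mathcal E^\alpha_K$ has $L^2$ entropy $O(\varepsilon^{-1/\beta})$.

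We also have $\|f(\cdot+z)-f\|_{L^2}^2\lesssim|z|$. Hence the projection $P$ onto the frequencies $|\xi|_\infty\le m^{2\beta}$ satisfies $\|f-Pf\|_{L^2}\lesssim m^{-\beta}$. Its range has real dimension $Q$, which is polynomial in $m$.

Let $\Sigma$ be the set of unit vectors $h/\|h\|$, where $h=P(f-f')$ with $f,f'\in\mathcal E_K^\alpha$ and $\|h\|\ge\varepsilon$. The entropy of $\Sigma$ at scale $s$ is $O((s\varepsilon)^{-1/\beta})$. By Dudley's entropy bound [20], its Gaussian width satisfies
$$w(\Sigma)\lesssim1+\varepsilon^{-1/(2\beta)}\int_{Q^{-1/2}}^1s^{-1/(2\beta)}ds .$$
Gordon's theorem [11] states that, if $m\ge C(1+w(\Sigma)^2)$, some real subspace of codimension at most $m$ misses $\Sigma$. For large $m$, this condition holds with $\varepsilon\asymp m^{-\beta}$ if $\beta>1/2$, and with $\varepsilon\asymp m^{-1/2}\log m$ if $\beta=1/2$.

The real functionals defining that subspace are real parts of complex linear functionals. Compose these with $P$. Any two images with the same $m$ measurements are then at distance $O(\varepsilon+m^{-\beta})$. $\square$
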